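\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}

\title{The Optimal Time/Accuracy Tradeoff for Learning a ReLU\\ to High Accuracy}
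\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to find the best-fitting ReLU on $\R^d$, up to excess square-loss $\eps$, from Gaussian examples with arbitrary bounded labels. Exhaustive search takes time $(1/\eps)^{O(d)}$. We prove:
\begin{itemize}
\item The problem can be solved in time $(d/\eps)^{O(d/\log d)}$. This is $2^{O(d)}$ for every inverse-polynomial $\eps$.
\item For every constant $c>0$ and $2^{-d}\le\eps\le d^{-1-c}$, the exponent is optimal up to a constant factor, assuming that Learning With Errors is exponentially hard. In the same range, statistical-query algorithms unconditionally need complexity $(1/\eps)^{\Omega(d)}$, so they are not optimal for this problem.
\item If the hypothesis need not be a ReLU, the same running time suffices under \emph{every} marginal with polynomially bounded second moments, and for one-hidden-layer networks of \emph{any} width with polynomially bounded total weight.
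\end{itemize}
We also obtain matching upper and lower bounds for agnostically learning halfspaces to high accuracy under Gaussian marginals.
\end{abstract}

\section{Introduction}
For $w\in\R^d$, let $\relu_w(x)=\max(0,w\cdot x)$. Fitting one such unit to noisy data is the smallest nontrivial case of training a neural network. Goel, Karmalkar and Klivans \cite{GKK19} studied it in the following form. The learner sees pairs $(x,y)$, where $x$ is a standard Gaussian vector and $y\in[0,1]$ depends on $x$ arbitrarily. It must return a ReLU with square-loss at most $\opt+\eps$, where $\opt$ is the least loss over $\|w\|\le1$. They asked how the running time must grow as $\eps$ shrinks, and they derived a lower bound of $d^{\Omega(\log(1/\eps))}$ from the hardness of noisy sparse parities.

At moderate accuracy the answer is now known to be $d^{\poly(1/\eps)}$. The upper bound comes from polynomial regression \cite{DKK21}, and there are statistical-query (SQ) and cryptographic lower bounds of the same form \cite{DKZ20,GGK20,DKR23}. This cannot remain the answer once $1/\eps$ is much larger than $d$, because trying every vector in an $\eps$-net takes time $(1/\eps)^{O(d)}$. To our knowledge, no algorithm with an asymptotically smaller exponent was known for this proper learning problem at high accuracy. Here we give one, and we show that its exponent is the right one under a standard assumption.

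\subsection{Our Results}
We show that the time complexity at high accuracy is $(1/\eps)^{\Theta(d/\log d)}$. We begin with two lower bounds, which differ by a factor of $\log d$ in the exponent.

\begin{theorem}[Informal version of Theorems \ref{thm:hard} and \ref{thm:sq}]
Let $2^{-d}\le\eps\le d^{-1-c}$ for a constant $c>0$. If Learning With Errors (LWE) is exponentially hard, then finding a ReLU with loss $\opt+\eps$ under Gaussian marginals takes time $(1/\eps)^{\Omega(d/\log d)}$. Unconditionally, SQ algorithms need complexity $(1/\eps)^{\Omega(d)}$.
\end{theorem}

Our main result is that the smaller bound is attained.

\begin{theorem}[Informal version of Theorem \ref{thm:proper} and Corollary \ref{cor:proper}]
Under Gaussian marginals, a ReLU with loss $\opt+\eps$ can be found in time $(d/\eps)^{O(d/\log d)}$. The same holds for ReLUs with a bias, and for halfspaces with $0/1$ loss.
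\end{theorem}

For example, at $\eps=d^{-2}$ the complexity is $2^{\Theta(d)}$ under the LWE assumption, while every SQ algorithm has complexity $d^{\Omega(d)}$. The latter bound covers gradient descent with approximate population gradients. SQ lower bounds are the usual evidence that a noisy Gaussian learning problem is hard. Here they overestimate the exponent by an unbounded factor, although the labels are adversarial.

We need the Gaussian assumption only to turn our hypothesis into a single ReLU.

\begin{theorem}[Informal version of Theorem \ref{thm:free}]
Let the marginal be any distribution with $\E\|x\|^2\le\poly(d)$. In time $(d/\eps)^{O(d/\log d)}$ one can find a hypothesis whose loss exceeds by at most $\eps$ that of every one-hidden-layer ReLU network with total weight $\poly(d)$. The network may have any width, biases, and output weights of both signs.
\end{theorem}

Our LWE lower bound extends to such improper learners when labels lie in $[-1,1]$ and $\eps\le d^{-2-c}$. At that accuracy, one ReLU under the Gaussian is therefore as hard, up to a polynomial, as a whole network under the worst such marginal. We note that our algorithms use about as many samples as time steps, whereas exhaustive search needs only $\poly(d/\eps)$ samples.

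\subsection{Our Techniques}
\paragraph{Hardness Result.} A ReLU has correlation about $\gamma^{-2}$ with a cosine of frequency $\gamma$ in its own direction. A learner with accuracy $\eps$ can therefore detect a hidden frequency of length about $\eps^{-1/2}$. Such a frequency can store $\Theta(d\log(1/\eps))$ bits, which is the size of an LWE secret in dimension $\Theta(d\log(1/\eps)/\log d)$. The correlation may be far smaller than the LWE noise, so we arrange for all noise to be exactly independent of $x$.

\paragraph{Learning Algorithm.} A network is close to a combination of characters $e^{\ii\xi\cdot x}$. By boosting, it is enough to find some function that correlates with the labels whenever a character does. We round the examples to a grid and split the coordinates into $a$ blocks. We then cancel one block at a time, by subtracting examples that agree on it and multiplying their labels. Each step roughly squares the correlation, whatever the marginal. The cost is $(d/\eps)^{O(d/a+2^a)}$, and we take $a=\Theta(\log d)$.

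\paragraph{Finding a Single ReLU.} The hypothesis $h$ obtained in this way has almost the same correlation with every ReLU as the labels do. We still have to maximize that correlation without using an $\eps$-net. Since we can evaluate $h$ anywhere, we can locate its heavy frequencies. They single out $2^{O(d)}\poly(1/\eps)$ spherical caps of various sizes. On a cap that contains the optimum, the objective is essentially a polynomial of degree $O(\log(d/\eps))$. General algebraic solvers are too slow at this degree. We show that a polynomial of bounded norm can be maximized by expanding it around $2^{O(d)}$ random points, each time only to degree $O(\log(d/\eps)/\log d)$. One further low-degree constraint certifies that the expansion is accurate (Lemma \ref{lem:polymax}).

\subsection{Related Work}
Much of the work following \cite{GKK19} relaxes the goal to $O(\opt)+\eps$ or $(1+\mu)\opt+\eps$. This is possible in polynomial time \cite{DGK20}, also with a bias \cite{GV25,PTAS}. For error $\opt+\eps$, the algorithms of \cite{KKMS08,GKKT17,DKK21,TV26} have exponents polynomial in $1/\eps$, and the lower bounds of \cite{DKZ20,GGK20,DKPZ21,DKR23,Tie23} concern that dependence. On an arbitrary set of $n$ points, exact training of a ReLU takes time $n^{O(d)}$ \cite{ABMM18}, and time $n^{o(d)}$ would refute the Exponential Time Hypothesis \cite{FHN22}. Lattice basis reduction beats SQ bounds for some Gaussian problems, but only when the noise is exponentially small \cite{SZB21}.

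Block elimination is due to Blum, Kalai and Wasserman \cite{BKW03} and is a standard attack on LWE \cite{KF15}. Kalai, Mansour and Verbin \cite{KMV08} made it distribution-free and combined it with boosting to learn parities agnostically. Lemma \ref{lem:elim} adapts their idea to $\Z^d$. The closest recent work we know of is the preprint \cite{Sub}. It treats halfspaces and their compositions over $\{0,1\}^n$, also through correlations with single characters, in time $2^{O(n/\log\log n)}$. Applied to $d$ coordinates of $O(\log d)$ bits each, a bound of that form gives $2^{O(d\log d/\log\log d)}$, where we obtain $2^{O(d)}$. Our boosting step follows \cite{TTV09,GHK23}, and our search for heavy frequencies is a Gaussian version of the algorithm of Goldreich and Levin \cite{GL89}.

Our reduction combines known ideas: short LWE secrets \cite{GKPV10,Mic18}, the exchange of dimension for modulus \cite{BLP13}, continuous LWE \cite{BRST21,GVV22}, and periodic labels \cite{DKR23,Tie23}. We give a full proof because we need tight parameters and exponentially many samples. A similar match between block elimination and lattice hardness is known for average-case $k$-SUM \cite{BSV21}.

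\section{Preliminaries}
Throughout, $d\ge2$ and $0<\eps<1/2$. We write $\|\cdot\|$ for the Euclidean norm, $\T=\R/\Z$, and $\clip$ for the projection onto $[-1,1]$. Let $\err(h)=\E[(h(x)-y)^2]$. Real numbers are handled to a number of bits polynomial in $d$ and in the logarithms of the other parameters, and we ignore the resulting errors. Algorithms succeed with probability at least $2/3$. Their subroutines are repeated in the usual way so that a union bound applies.

\paragraph{Agnostic learning.}
\begin{definition}
An agnostic learner for a class $\mathcal C$ receives independent examples $(x,y)$ and returns $h$ with $\err(h)\le\inf_{f\in\mathcal C}\err(f)+\eps$. It is \emph{proper} if $h\in\mathcal C$. Its time bound also bounds the number of examples and the time to evaluate $h$.
\end{definition}
Unless we say otherwise, ``ReLUs'' means the class $\{\relu_w:\|w\|\le1\}$. For halfspaces, labels are $\pm1$ and the error is $\Pr[h(x)\ne y]$.

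\paragraph{Learning With Errors.} In dimension $n$, let $q$ be the least prime exceeding $n^5$ and let $\alpha=n^{-4}$. For a uniform secret $s\in\Z_q^n$, an LWE sample is $(a,\ a\cdot s/q+e)\in\Z_q^n\times\T$, where $a$ is uniform and $e\sim N(0,\alpha^2)$.

\begin{assumption}\label{as:lwe}
There is $c_0>0$ such that, for all large $n$, no non-uniform algorithm using time and samples at most $2^{c_0n}$ distinguishes LWE samples from uniform ones with advantage $2^{-c_0n}$.
\end{assumption}
These parameters lie in the range of Regev's worst-case reduction \cite{Reg09}, and the best known attacks on them take time $2^{\Theta(n)}$. Only Section \ref{sec:hard} uses the assumption.

\paragraph{Hermite Analysis.} The normalized Hermite polynomials $\bar H_\beta$, for $\beta\in\mathbb N^d$, are orthonormal under $N(0,I_d)$. Their generating function gives
\begin{equation}\label{eq:hermite}
e^{\ii v\cdot x}=e^{-\|v\|^2/2}\sum_\beta\frac{(\ii v)^\beta}{\sqrt{\beta!}}\bar H_\beta(x).
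\end{equation}
We will also use Bessel's inequality for vectors that need not be orthogonal.
\begin{fact}\label{fact:bessel}
If every row of the Gram matrix of $\phi_1,\dots,\phi_K$ has absolute sum at most $\lambda$, then $\sum_j|\langle f,\phi_j\rangle|^2\le\lambda\|f\|^2$ for all $f$.
\end{fact}

\paragraph{Polynomials.} We write a polynomial as $p(v)=\sum_t\langle T_t,v^{\otimes t}\rangle$ with symmetric tensors $T_t$, and we set $\|p\|^2=\sum_t\|T_t\|_F^2$. In terms of coefficients, $\|p\|^2=\sum_\beta|p_\beta|^2\beta!/|\beta|!$.

\begin{fact}[\cite{Ren92}]\label{fact:solve}
Consider $O(1)$ polynomial equations and inequalities in $d$ real variables, of degree at most $D\ge2$, with $b$-bit integer coefficients and with all solutions of norm $O(1)$. In time $D^{O(d)}\poly(b)$ one can decide whether a solution exists and, if so, find a point within $2^{-b}$ of one.
\end{fact}
With binary search, this approximately maximizes a degree-$D$ polynomial over the solution set.

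\section{Hardness of Learning a ReLU to High Accuracy}\label{sec:hard}
We first show that a hidden frequency is hard to detect. We then use an agnostic learner to detect it. In this section and the next, $c\in(0,1/2]$ is fixed, $d$ is large, and implied constants may depend on $c$.

\begin{lemma}[Hidden Frequency Lemma]\label{lem:hidden}
Let $4^{-d}\le\eta\le d^{-1-c}$. Consider samples $(x,b)\in\R^d\times\T$ with $x\sim N(0,I_d)$, of one of two kinds.
\begin{itemize}
\item \emph{Null:} $b$ is uniform and independent of $x$.
\item \emph{Planted:} $b=\frac{\gamma}{2\pi}\,u\cdot x+e$. Here $u$ is an unknown unit vector, $\sqrt{\ln d}\le\gamma\le2\pi/\sqrt{\eta\ln d}$, and $e$ is symmetric noise, independent of $x$, with $\kappa:=\E\cos(2\pi e)\ge1/2$.
\end{itemize}
Under Assumption \ref{as:lwe}, a test that accepts every planted distribution with probability at least $0.6$, and the null distribution with probability at most $0.1$, takes time $(1/\eta)^{\Omega(d/\log d)}$.
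\end{lemma}

\begin{proof}
Put $B=(\eta d\ln^2d)^{-1/2}$, $B_0=\lfloor d^{c/3}\rfloor$ and $Q=d^2$. Let $m$ be the largest integer with $2B_0Q^{m-1}\le B$. Then $1\le m\le d$. Since $\eta d\le\eta^{c/(1+c)}$, we have $m=\Theta(\log(1/\eta)/\log d)$. Let $N=md$. We use LWE in dimension $n=\lfloor cN/44\rfloor$, so that
\[
2^n=(1/\eta)^{\Theta(d/\log d)},\qquad B_0<q,\qquad B_0^N\ge d^{11n}\ge(2q)^n .
\]
Let $\tau^2=1+NB_0^2=O(d^3)$. We need two claims, which are proved in Appendix \ref{app:omitted}.

\begin{claim}[Short secrets]\label{cl:short}
Draw $t$ uniformly from $\{0,\dots,B_0-1\}^N$. Consider samples $(v,\ t\cdot v+e_0)$, where $v$ is uniform on $\T^N$ and, independently, $e_0\sim N(0,\alpha^2\tau^2(1+\|t\|^2))$. Suppose a time-$T$ test distinguishes these from uniform samples with advantage $1/4$. Then LWE can be distinguished with advantage $\Omega(1/N)$ in time $T\cdot\poly(d)$.
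\end{claim}

\begin{claim}[Packing]\label{cl:pack}
Given a uniform $v\in\T^m$, one can efficiently sample $\theta\in\T$ such that $v_l=Q^{l-1}\theta+e_l$ for all $l$. Here $\theta,e_1,\dots,e_m$ are independent, $\theta$ is uniform, and each $e_l$ is uniform on $[-\frac1{2Q},\frac1{2Q})$.
\end{claim}

Take a sample $(v,b)$ from either distribution in Claim \ref{cl:short}. Index its $N$ coordinates by $(j,l)\in[d]\times[m]$. Apply Claim \ref{cl:pack} for each $j$, obtaining a uniform $\theta\in\T^d$.

Let $\lambda=\sqrt{\ln d}$. For $g\sim N(0,1)$, the density of $\lambda g\bmod1$ is
\[
\omega(r)=1+2\sum_{k\ge1}e^{-2\pi^2\lambda^2k^2}\cos(2\pi kr)\le1+1/d .
\]
Keep the sample with probability $\prod_j\frac{\omega(\theta_j)}{1+1/d}$, which is at least $1/3$ on average. If it is kept, draw each $x_j$ from $N(0,1)$ conditioned on $\lambda x_j=\theta_j\bmod1$, and output $(x,b)$. Then $x\sim N(0,I_d)$.

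Uniform samples are mapped to the null distribution. In the other case, put $s_j=\sum_lt_{j,l}Q^{l-1}$. Modulo $1$,
\[
b=\lambda s\cdot x+e,\qquad e=e_0+\sum_{j,l}t_{j,l}e_{j,l}.
\]
The noise $e$ is symmetric and independent of $x$. Its variance is at most $\alpha^2\tau^4+\tau^2/Q^2=o(1)$, because $\alpha=O(d^{-4})$. Hence $\kappa\ge1/2$. Unless $t=0$, which has probability $o(1)$, we have $1\le\|s\|\le B\sqrt d$. So $\gamma=2\pi\lambda\|s\|$ is in the required range, and the output is planted.

A test as in the lemma with time $2^{c_0n/2}$ would now contradict Assumption \ref{as:lwe}, by Claim \ref{cl:short}.
\end{proof}

\begin{theorem}\label{thm:hard}
Under Assumption \ref{as:lwe}, for $\eps\ge2^{-d}$, each of the following agnostic learning problems with Gaussian marginals takes time $(1/\eps)^{\Omega(d/\log d)}$:
\begin{enumerate}
\item[(a)] properly learning ReLUs with labels in $[0,1]$, when $\eps\le d^{-1-c}$;
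\item[(b)] learning ReLUs by any hypothesis, with labels in $[-1,1]$, when $\eps\le d^{-2-2c}$;
\item[(c)] learning halfspaces by any hypothesis, when $\eps\le d^{-1/2-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z(h)=\err(h)-\E y^2=\E[h^2-2yh]$. We use the two correlation estimates in Lemma \ref{lem:corr}.

(a) Apply Lemma \ref{lem:hidden} with $\eta=\eps$, and set $y=(1-\cos2\pi b)/2$. In the null case, as in \cite{GKK19}, every $w$ satisfies
\[
Z(\relu_w)=\frac{\|w\|^2}{2}-\frac{\|w\|}{\sqrt{2\pi}}\ge-\frac1{4\pi}.
\]
In the planted case $\E[y\mid x]=(1-\kappa\cos(\gamma u\cdot x))/2$. Since $\gamma^{-2}=\Omega(\eps\ln d)$, the vector $w=u/\sqrt{2\pi}$ satisfies
\begin{equation}\label{eq:gap}
Z(\relu_w)=-\frac1{4\pi}+\frac{\kappa}{\sqrt{2\pi}}\E_{g\sim N(0,1)}[\relu(g)\cos\gamma g]\le-\frac1{4\pi}-4\eps .
\end{equation}
Run the learner and estimate $Z$ of its output to within $\eps$. Accept if the estimate is below $-\frac1{4\pi}-\frac32\eps$. This is a test as in Lemma \ref{lem:hidden}. Its overhead is $\poly(d/\eps)$, which does not affect the bound.

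(b) Take $\eta=\sqrt\eps$ and $y=-\cos2\pi b$. In the null case $Z(h)\ge0$ for every $h$. In the planted case $\mu=\E[y\,\relu_u(x)]$ is $\Omega(\eta\ln d)$, and $w=2\mu u$ has $Z(\relu_w)=-2\mu^2\le-4\eps$. Clip the learner's output, which cannot increase its loss, and test as before.

(c) Take $\eta=\eps^2$, and draw $y=\pm1$ with mean $\sin2\pi b$. In the null case every classifier has error $1/2$. In the planted case $\sgn(u\cdot x)$ has error $1/2-\Omega(1/\gamma)\le1/2-4\eps$. Test as before.
\end{proof}

\section{Lower Bounds for SQ Algorithms}
A standard near-orthogonality argument shows that SQ algorithms cannot gain the factor $\log d$.

\paragraph{SQ Model.} An SQ algorithm submits functions $\psi(x,y)\in[-1,1]$. For each one it receives $\E\psi$ up to an adversarial error of at most $\tau$, the tolerance.

\begin{theorem}\label{thm:sq}
Let $\eps\le d^{-1-c}$. A proper agnostic SQ learner for ReLUs, with Gaussian marginals and labels in $\{0,1\}$, needs $(1/\eps)^{\Omega(d)}$ queries or tolerance $\eps^{\Omega(d)}$.
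\end{theorem}

\begin{proof}
Let $\gamma=(\eps\ln d)^{-1/2}$ and $\phi_u(x)=\cos(\gamma u\cdot x)$. Let $\D_u$ have $\E[y\mid x]=(1-\phi_u(x))/2$, and let $\D_0$ have independent fair labels. Put $\rho=\sqrt{2d\ln\gamma}/\gamma$, so that $1/\gamma\le\rho\le\eps^{\Omega(1)}$.

A cap of radius $\rho$ covers at most a $\rho^{d-1}$ fraction of the sphere. We can therefore choose $K=\lfloor\rho^{1-d}/2\rfloor\le\gamma^d$ unit vectors such that $\|u\pm u'\|\ge\rho$ for any two of them. For such a pair,
\[
0\le\E[\phi_u\phi_{u'}]=\tfrac12\big(e^{-\gamma^2\|u-u'\|^2/2}+e^{-\gamma^2\|u+u'\|^2/2}\big)\le\gamma^{-d}.
\]
Fact \ref{fact:bessel} gives $\sum_u\E[f\phi_u]^2\le2\E f^2$ for every $f$.

Fix the learner's coins and answer its $T$ queries according to $\D_0$. For a query $\psi$, the expectations under $\D_0$ and $\D_u$ differ by $\E[f\phi_u]$, where $f=(\psi(\cdot,1)-\psi(\cdot,0))/2$. So the answers are valid for all but $2T/\tau^2$ of the vectors $u$. By \eqref{eq:gap}, the output $w$ can be $\eps$-optimal for $\D_u$ only if $\E[\relu_w\phi_u]\le-3\eps$. This holds for at most $\eps^{-2}$ of the vectors. For a random $u$, the success probability is thus at most $(2T/\tau^2+\eps^{-2})/K$, and $K=(1/\eps)^{\Omega(d)}$.
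\end{proof}

\section{Learning Algorithm for Arbitrary Marginals}
Let $\F_L$ be the class of finite sums $f(x)=\sum_jg_j(W_jx)$, where each matrix $W_j$ has at most $\sqrt d$ rows and operator norm at most $1$, and
\[
\sum_j\big(|g_j(0)|+\Lip(g_j)\big)\le L .
\]
It contains every network $\sum_ja_j\relu(w_j\cdot x+b_j)$ with total weight $\sum_j|a_j|(\|w_j\|+|b_j|)\le L$. It also contains every network $f$, of any depth, that has at most $\sqrt d$ units in its first layer and satisfies $|f(0)|+\Lip(f)\le L$.

We first give a weak learner for integer examples. It never identifies the frequency that correlates with the labels.

\begin{algorithm}[ht]
\caption{Weak learning by block elimination}\label{alg:elim}
\textbf{Input} Samples from a distribution $\nu_0$ on $\Z^d\times[-1,1]$, and integers $a,m$\\
\textbf{Output} A function $g$ with values in $[-1,1]$
\begin{algorithmic}[1]
\State Split $[d]$ into blocks $I_1,\dots,I_a$ of size at most $\lceil d/a\rceil$.
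\For{$j=1,\dots,a$}
\State Draw $m$ fresh samples from $\nu_{j-1}$.
\State For each block value $v$, let $(z_v,y_v)$ be the first of these samples with $z|_{I_j}=v$. If there is none, let $z_v$ be $v$ padded with zeros and let $y_v=0$.
\State Define $R_j(z,y)=(z-z_v,\ y\,y_v)$, where $v=z|_{I_j}$. Let $\nu_j$ be the image of $\nu_{j-1}$ under $R_j$.
\EndFor
\State Return the function $g$ defined by $R_a\circ\dots\circ R_1(z,1)=(0,g(z))$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Let $\nu_0$ be supported on $\{-M,\dots,M\}^d\times[-1,1]$, and suppose that $|\E[ye^{\ii\xi\cdot z}]|\ge\delta$ for some $\xi\in\R^d$. Put
\[
\eta=(\delta/4)^{2^a},\qquad K=(2^{a+2}M)^{\lceil d/a\rceil},\qquad m=\lceil2K/\eta^2\rceil .
\]
Algorithm \ref{alg:elim} runs in time $\poly(d,K,1/\eta)$. With probability at least $\eta^2$, its output satisfies $\E[y\,g(z)]\ge\eta$.
\end{lemma}

\begin{proof}
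One sample from $\nu_j$ costs one sample from $\nu_0$ and $j$ table lookups. Under $\nu_j$, the first $j$ blocks vanish and all coordinates have magnitude at most $2^jM$. So each block takes at most $K$ values, and the time bound follows.

Let $\delta_j=4(\delta/4)^{2^j}$, so that $\delta_0=\delta$ and $\delta_j=\delta_{j-1}^2/4\ge\eta$. Let $C_j=\E_{\nu_j}[ye^{\ii\xi\cdot z}]$. Fix the first $j-1$ tables and suppose that $|C_{j-1}|\ge\delta_{j-1}$. Under $\nu_{j-1}$, let $p_v$ be the probability that block $I_j$ equals $v$, and let $\mu_v$ be the conditional mean of $ye^{\ii\xi\cdot z}$ on that event. Then
\[
C_j=\sum_vp_v\,\mu_v\,y_ve^{-\ii\xi\cdot z_v}.
\]
Given that $v$ occurs among the $m$ samples, $y_ve^{-\ii\xi\cdot z_v}$ has mean $\overline{\mu_v}$. Averaging over the $j$th table,
\[
\E C_j=\sum_vp_v|\mu_v|^2\big(1-(1-p_v)^m\big)\ge|C_{j-1}|^2-\frac Km\ge2\delta_j .
\]
Here we used Jensen's inequality and $p(1-p)^m\le1/m$. Since $|C_j|\le1$, we have $\operatorname{Re}C_j\ge\delta_j$ with probability at least $\delta_j$.

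All rounds succeed with probability at least $\prod_{j=1}^a\delta_j\ge\eta^2$. Under $\nu_a$ we have $z=0$, so $C_a=\E_{\nu_0}[y\,g(z)]$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $R,L\ge1$, and let $(x,y)$ have any distribution on $\R^d\times[-1,1]$ with $\E\|x\|^2\le R^2$. In time $(dRL/\eps)^{O(d/\log d)}$ one can find $h:\R^d\to[-1,1]$ such that every $f\in\F_L$ satisfies
\[
\big|\E[(y-h(x))f(x)]\big|\le\eps/4\qquad\text{and}\qquad\err(h)\le\err(f)+\eps .
\]
\end{theorem}

\begin{proof}
Put $P=dRL/\eps$, $\zeta=\eps/(48L)$ and $M_0=R^2/\zeta$. If $\|x\|\le M_0$, let $\bar x$ be $x$ with each coordinate rounded toward zero to a multiple of $\zeta/\sqrt d$. Otherwise let $\bar x=0$. Then $\E\|x-\bar x\|\le\zeta+R^2/M_0=2\zeta$. The vector $z=\bar x\sqrt d/\zeta$ is integral, with entries of magnitude $P^{O(1)}$.

Apply Lemma \ref{lem:trig} to each summand of $f\in\F_L$. This gives a trigonometric sum $p(x)=\sum_kc_ke^{\ii\xi_k\cdot x}$ with
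\[
|f(\bar x)-p(\bar x)|\le L\zeta\quad\text{for all }x,\qquad\sum_k|c_k|\le A=P^{O(\sqrt d)},
\]
where $A\ge1$ does not depend on $f$. Set $\delta=\eps/(16A)$ and $a=\lceil\frac14\log_2d\rceil$. The parameters of Lemma \ref{lem:elim} are then $K=P^{O(d/\log d)}$ and $1/\eta=P^{O(d^{3/4})}$.

Start with $h=0$ and repeat the following round. Let $r=(y-h)/2\in[-1,1]$. Run Algorithm \ref{alg:elim} on samples $(z,r)$ a total of $O(\eta^{-2}\log(1/\eta))$ times. Take its outputs, together with $h$ and $-h$, as candidates. For each candidate $g$, estimate $\E[rg]$ to within $\eta/4$. If some estimate is at least $3\eta/4$, replace $h$ by $\clip(h+\eta g)$ for that $g$. Otherwise stop.

An update has $\E[(y-h)g]\ge\eta$ and $|g|\le1$, so it lowers $\err(h)$ by at least $\eta^2$. Hence there are at most $\eta^{-2}$ updates. We evaluate $h$ by replaying them in order. The total time is $\poly(d,K,1/\eta)=P^{O(d/\log d)}$.

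When we stop, every candidate has $\E[rg]<\eta$. So $|\E[(y-h)h]|\le2\eta\le\eps/4$. Moreover, $|\E[re^{\ii\xi\cdot\bar x}]|<\delta$ for every $\xi$, since otherwise Lemma \ref{lem:elim} would, with high probability, have supplied a candidate with $\E[rg]\ge\eta$. As $f$ is $L$-Lipschitz,
\[
\big|\E[(y-h)f(x)]\big|\le2L\,\E\|x-\bar x\|+2L\zeta+2\delta A\le\eps/4 .
\]
Finally, $\err(f)-\err(h)=\E[(h-f)^2]+2\E[(y-h)(h-f)]\ge-\eps$.
\end{proof}

\section{Finding the Best-Fitting ReLU}
We now return to Gaussian marginals and convert $h$ into a single unit. Let $L\ge1$, $P=dL/\eps$ and $\ell=\ln P$. Call a procedure \emph{fast} if it runs in time $P^{O(d/\log d)}$. Repeating a fast procedure $2^{O(d)}P^{O(1)}$ times leaves it fast. We will use the fact that a ball of radius $O(\rho)$ can be covered, in time $2^{O(d)}$, by $2^{O(d)}$ balls of radius $\rho$. The points of a grid of spacing $\rho/\sqrt d$ serve as centers.

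Call a set \emph{simple} if it lies in the unit ball and is defined by $O(1)$ equations and weak inequalities of degree at most two. Fact \ref{fact:solve} maximizes a polynomial of degree $O(\ell)$ over a simple set in time $\ell^{O(d)}$. For $P=\poly(d)$ this is $2^{O(d\log\log d)}$, which is not fast. The next lemma removes this loss.

\begin{lemma}[Polynomial Maximization Lemma]\label{lem:polymax}
Let $p$ be a real polynomial on $\R^d$ of degree $\Delta=O(\ell)$ with $\|p\|\le P^{O(1)}$. Let $\zeta=P^{-O(1)}$. There is a fast procedure that maximizes $p$ to within $\zeta$ over a nonempty simple set $V$.
\end{lemma}

\begin{proof}
Let $D=\lceil C\ell/\ln d\rceil$ for a large constant $C$. Time $2^{O(dD)}$ is fast. If $2D>d^{1/4}$, then $\Delta=O(D\ln d)=O(D^2)$, and Fact \ref{fact:solve} applies directly. So assume $2D\le d^{1/4}$.

Let $T_t$ be the tensors of $p$, and let $T_t[z^{\otimes D}]$ be the contraction of $D$ indices of $T_t$ with $z$. Define the degree-$2D$ polynomial
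\[
G(z)=\sum_{t\ge D}\big\|T_t[z^{\otimes D}]\big\|_F^2 .
\]
For a point $a$, expand
\[
p(a-z)=\sum_t\sum_{j\le t}\binom tj(-1)^j\big\langle T_t,\ z^{\otimes j}\otimes a^{\otimes(t-j)}\big\rangle ,
\]
and let $p_a(z)$ be the sum of the terms with $j<D$. Suppose $\|a\|\le3$ and $\|z\|\le2$. By Cauchy--Schwarz, each inner product with $j\ge D$ has magnitude at most $3^t\sqrt{G(z)}$. Therefore
\begin{equation}\label{eq:taylor}
|p(a-z)-p_a(z)|\le(\Delta+1)6^\Delta\sqrt{G(z)}\le12^\Delta\sqrt{G(z)} .
\end{equation}
Put $\eta=12^{-\Delta}\zeta/4=P^{-O(1)}$. Call $z$ \emph{good} if $\|z\|\le2$ and $G(z)\le\eta^2$.

We claim that $z\sim N(0,I_d/d)$ is good with probability at least $1/2$. Let $U$ be a symmetric tensor of order $D$. By Wick's formula, $d^D\,\E\langle U,z^{\otimes D}\rangle^2$ is a sum over at most $(2D)^D$ pairings. A pairing with $j\le D/2$ pairs inside each copy of $U$ contributes $\|\operatorname{tr}^jU\|_F^2\le d^j\|U\|_F^2$, where $\operatorname{tr}$ contracts two indices. Summing over the slices of the tensors $T_t$ gives
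\[
\E\,G(z)\le(2D)^Dd^{-D/2}\|p\|^2\le d^{-D/4}\|p\|^2\le P^{-C/4}\|p\|^2\le\eta^2/4
\]
for large $C$. Also $\E\|z\|^2=1$. Markov's inequality proves the claim.

Let $v^*$ maximize $p$ on $V$. The set of $a$ for which $a-v^*$ is good has probability at least $1/2$ under $N(v^*,I_d/d)$. Its points have norm at most $3$. On this set the density of $N(0,I_d/d)$ is therefore at least $e^{-9d/2}$ times that of $N(v^*,I_d/d)$. So with high probability, one of $2^{O(d)}$ draws from $N(0,I_d/d)$ lands in it.

For each draw $a$ with $\|a\|\le3$, use Fact \ref{fact:solve} to solve the following program to within $\zeta/4$:
\[
\text{maximize }p_a(z)\quad\text{subject to}\quad a-z\in V,\quad\|z\|^2\le4,\quad G(z)\le\eta^2 .
\]
It has degree at most $2D$, and it can be written down in time $2^{O(d+\Delta+D)}$. If $a-v^*$ is good, then it is feasible. In that case \eqref{eq:taylor} shows that the solution satisfies $p(a-z)\ge p(v^*)-3\zeta/4$. Return the point $a-z$ with the largest value of $p$.
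\end{proof}

We apply this to Fourier transforms, which are locally polynomials of bounded norm up to a radial factor.

\begin{lemma}\label{lem:local}
Suppose there is a fast sampler for a pair $(X,Y)$, where $X\sim N(0,I_j)$, $j\le d$ and $|Y|\le1$. Let $F(\xi)=\E[Ye^{\ii\xi\cdot X}]$ and
\[
\Phi(v)=\operatorname{Re}\sum_kc_kF(\xi_k+\lambda_kv).
\]
Suppose the sum has $P^{O(1)}$ terms, $|c_k|\le P^{O(1)}$, and each $\lambda_k$ is real with $\lambda_k^2=O(\ell)$. Then there is a fast procedure that maximizes $\Phi$ over a nonempty simple set to any accuracy $P^{-O(1)}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a sufficiently small fixed power of $1/P$. Consider one term, and drop the index $k$. Let $b_\beta=\E[Ye^{\ii\xi\cdot X}\bar H_\beta(X)]$, so that $\sum_\beta|b_\beta|^2\le1$. By \eqref{eq:hermite},
\[
F(\xi+\lambda v)=e^{-\lambda^2\|v\|^2/2}\sum_\beta b_\beta\frac{(\ii\lambda v)^\beta}{\sqrt{\beta!}} .
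\]
The squared magnitudes of the multipliers of the $b_\beta$ with $|\beta|=t$ sum to the probability that a Poisson variable of mean $\lambda^2\|v\|^2$ equals $t$. Cauchy--Schwarz now has two consequences on the unit ball. First, truncating at a suitable degree $\Delta=O(\ell)$ changes the value by at most $\zeta$. Second, an error of Euclidean norm $\zeta$ in the coefficients changes it by at most $\zeta$.

At most $2^{d+\Delta}$ coefficients remain, and each is the mean of a variable with second moment at most $1$. So estimating them to this accuracy is fast. Let $p$ be the truncated sum over $\beta$, with the estimated coefficients $\tilde b_\beta$. Then
\[
\|p\|^2=\sum_\beta|\tilde b_\beta|^2\frac{\lambda^{2|\beta|}}{|\beta|!}\le4e^{\lambda^2}=P^{O(1)} .
\]

Now split the simple set into $O(1/\zeta)$ shells $r\le\|v\|^2\le r+\zeta$, and discard the empty ones using Fact \ref{fact:solve}. On a shell, replace each factor $e^{-\lambda_k^2\|v\|^2/2}$ by the constant $e^{-\lambda_k^2r/2}$. This multiplies each term by $1+O(\ell\zeta)$, and $|F|\le1$. Thus $\Phi$ is within $O(\ell\zeta)\sum_k|c_k|$ of a known real polynomial of degree $O(\ell)$ and norm $P^{O(1)}$. Apply Lemma \ref{lem:polymax} on each shell and return the best result. (If $j<d$, one more quadratic equation sets the unused variables to zero.)
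\end{proof}

For $h:\R^d\to[-1,1]$, let $\widehat h(\xi)=\E_{x\sim N(0,I_d)}[h(x)e^{\ii\xi\cdot x}]$. Given $S$ and $\delta<1$, call $\xi$ \emph{heavy} if $\|\xi\|\le S$ and $|\widehat h(\xi)|\ge\delta$.

\begin{lemma}\label{lem:heavy}
Suppose that evaluating $h$ is fast and that $S,1/\delta\le P^{O(1)}$. Let $\Lambda=3\sqrt{2\ln(4/\delta^2)}$. There is a fast procedure that finds a set $\Xi$ of at most $4/\delta^2$ points such that every heavy frequency is within distance $\Lambda$ of $\Xi$.
\end{lemma}

\begin{proof}
Let $x,x'\in\R^j$ and $z\in\R^{d-j}$ be independent standard Gaussians. For $\omega\in\R^j$ define
\[
W_j(\omega)=\E_z\big|\E_x[h(x,z)e^{\ii\omega\cdot x}]\big|^2=\E\big[h(x,z)h(x',z)e^{\ii\omega\cdot(x-x')}\big].
\]
If $\omega$ is the length-$j$ prefix of a heavy frequency, then $W_j(\omega)\ge\delta^2$ by Cauchy--Schwarz. Put $\rho=\Lambda/3\ge1$. Lemma \ref{lem:local}, with $X=(x-x')/\sqrt2$ and $Y=h(x,z)h(x',z)$, maximizes $W_j$ on any ball of radius $\rho$.

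Suppose $K$ points have pairwise distances at least $\rho$ and all satisfy $W_j\ge\delta^2/2$. The corresponding characters have pairwise inner products at most $e^{-\rho^2/2}=\delta^2/4$. Apply Fact \ref{fact:bessel} to $h(\cdot,z)$ and average over $z$. This gives $K\delta^2/2\le1+K\delta^2/4$, so $K\le4/\delta^2$.

We build sets $\Xi_j\subset\R^j$ of size at most $4/\delta^2$ such that the length-$j$ prefix of each heavy frequency is within $3\rho$ of $\Xi_j$. We start from $\Xi_0=\R^0$. Given $\Xi_{j-1}$, append to each of its points every integer of magnitude at most $S+1$. Each relevant prefix is within $4\rho$ of one of the resulting points. Cover these balls of radius $4\rho$ by balls of radius $\rho$.

On each small ball, find a point that maximizes $W_j$ to within $\delta^2/8$, and estimate its value to within $\delta^2/8$. Keep the point if the estimate is at least $3\delta^2/4$. Every kept point has $W_j\ge\delta^2/2$, and every relevant prefix is within $2\rho$ of a kept point. Let $\Xi_j$ be a maximal $\rho$-separated subset of the kept points. It has both required properties. Return $\Xi_d$.
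\end{proof}

\begin{theorem}\label{thm:proper}
Let $x\sim N(0,I_d)$ and $y\in[-1,1]$. Let $\sigma:\R\to\R$ be a given, efficiently computable function with $|\sigma(0)|+\Lip(\sigma)\le L$. In time $(dL/\eps)^{O(d/\log d)}$ one can find a unit vector $u$ that maximizes $\E[y\,\sigma(u\cdot x)]$ over the sphere to within $\eps$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:free} gives $h$ with $|\E[(y-h(x))\sigma(u\cdot x)]|\le\eps/8$ for every unit $u$. Lemma \ref{lem:trig} gives a real trigonometric sum $p(t)=\sum_kc_ke^{\ii s_kt}$ with $\E_{g\sim N(0,1)}|\sigma(g)-p(g)|\le\eps/8$. It has $P^{O(1)}$ terms and satisfies $\sum_k|c_k|\le A$ and $|s_k|\le S$, where $1\le A,S\le P^{O(1)}$. Define
\[
C(u)=\E[h(x)\,p(u\cdot x)]=\sum_kc_k\widehat h(s_ku).
\]
This is within $\eps/4$ of the objective, so it suffices to maximize $C$ to within $\eps/2$.

Set $\delta=\eps/(16A)$ and compute $\Xi$ by Lemma \ref{lem:heavy}. Let $U$ consist of one arbitrary unit vector and the vectors $\xi/\|\xi\|$ for nonzero $\xi\in\Xi$. For $0\le j\le J=\lceil\log_2S\rceil$, let
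\[
C_j(u)=\operatorname{Re}\sum_{k:\,|s_k|\le\Lambda2^j}c_k\widehat h(s_ku).
\]
For every $j$ and every point of $U$, cover the ball of radius $6\cdot2^{-j}$ around that point by balls of radius $2^{-j-1}$. In each small ball that meets the sphere, maximize $C_j$ over unit vectors to within $\eps/8$. Lemma \ref{lem:local} applies: if the center is $u_0$ and we write $u=u_0+2^{-j-1}v$, then $|\lambda_k|=2^{-j-1}|s_k|\le\Lambda/2=O(\sqrt\ell)$. Estimate $C$ to within $\eps/8$ at every point found, and return the best one. This procedure is fast.

For correctness, let $u^*$ maximize $C$. Call $j$ \emph{clean} if $|\widehat h(su)|<\delta$ for all unit $u$ with $\|u-u^*\|\le2^{-j}$ and all $s$ with $\Lambda2^j<|s|\le S$. The index $J$ is vacuously clean. Let $j$ be the smallest clean index.

We claim that $u^*$ is within $6\cdot2^{-j}$ of $U$. This is clear if $j=0$. Otherwise $j-1$ is not clean. Since $|\widehat h(-\xi)|=|\widehat h(\xi)|$, there is then a heavy frequency $su$ with $s>\Lambda2^{j-1}$, $\|u\|=1$ and $\|u-u^*\|\le2\cdot2^{-j}$. Some $\xi\in\Xi$ has $\|\xi-su\|\le\Lambda<s$. So $\xi\ne0$ and
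\[
\Big\|\frac{\xi}{\|\xi\|}-u\Big\|\le\frac{2\Lambda}{s}\le4\cdot2^{-j},
\]
which proves the claim.

One of the small balls for this $j$ therefore contains $u^*$. All of its points are within $2^{-j}$ of $u^*$. Since $j$ is clean, $|C-C_j|\le A\delta=\eps/16$ at its unit vectors. The point found in this ball thus has $C\ge C(u^*)-\eps/4$. The final selection loses at most another $\eps/4$.
\end{proof}

\begin{corollary}\label{cor:proper}
Under Gaussian marginals and labels in $[-1,1]$, the following classes can be properly and agnostically learned in time $(d/\eps)^{O(d/\log d)}$: ReLUs; biased ReLUs $\relu(w\cdot x+b)$ with $\|w\|,|b|\le1$; and halfspaces.
\end{corollary}

\begin{proof}
Write $w=\rho u$ with $\|u\|=1$, and let $\sigma(t)=\relu(\rho t+b)$. The loss is
\[
\E_{g\sim N(0,1)}[\sigma(g)^2]-2\E[y\,\sigma(u\cdot x)]+\E y^2 .
\]
Only the middle term depends on $u$, and the loss is $O(1)$-Lipschitz in $(\rho,b)$. Apply Theorem \ref{thm:proper} for each $(\rho,b)$ on a grid of spacing $\eps$, with $b=0$ in the unbiased case. Select among the results by validation. The excess loss is $O(\eps)$.

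Every halfspace agrees, except with probability $O(\eps)$, with some $\sgn(u\cdot x+b)$ where $b$ lies on a grid of spacing $\eps$ in $[-1/\eps,1/\eps]$. The error of the latter is within $O(\eps)$ of $\frac12-\frac12\E[y\,\sigma(u\cdot x)]$ for $\sigma(t)=\clip((t+b)/\eps)$. Proceed as before, with $L=1+1/\eps$. In both cases, rescale $\eps$ by a constant.
\end{proof}

\section{Conclusions and Open Problems}
For $2^{-d}\le\eps\le d^{-1-c}$, finding the best-fitting ReLU under Gaussian marginals takes time $(1/\eps)^{\Theta(d/\log d)}$. The upper bound is unconditional, and the lower bound assumes that LWE is exponentially hard. Can time $2^{O(d)}$ be achieved at inverse-polynomial accuracy with only polynomially many samples? Theorem \ref{thm:free} uses the Lipschitz property to round the examples. Can halfspaces be agnostically learned in time $(d/\eps)^{o(d)}$ under an arbitrary marginal on $\R^d$, with no assumption on margin or precision?

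\appendix
\section{Useful Properties}

\begin{lemma}\label{lem:corr}
For $g\sim N(0,1)$ and $\gamma\to\infty$,
\[
\E[\relu(g)\cos\gamma g]=-\frac{1}{\sqrt{2\pi}\,\gamma^2}+O(\gamma^{-3}),\qquad
\E[\sgn(g)\sin\gamma g]=\frac{2}{\sqrt{2\pi}\,\gamma}+O(\gamma^{-2}).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the Gaussian density. If $\psi$ is a polynomial times $\varphi$, two integrations by parts give $\int_0^\infty\psi(t)\sin\gamma t\,dt=\psi(0)/\gamma+O(\gamma^{-2})$. Taking $\psi=\varphi$ proves the second estimate. For the first, note that $\int_0^\infty t\varphi(t)\cos\gamma t\,dt=-\gamma^{-1}\int_0^\infty(t\varphi)'\sin\gamma t\,dt$, and take $\psi=(t\varphi)'$.
\end{proof}

\begin{lemma}\label{lem:trig}
Let $g:\R^k\to\R$ satisfy $|g(0)|+\Lip(g)\le1$. Let $M\ge1$, $0<\zeta<1$ and $N=\lceil4kM^2/\zeta^2\rceil$. There is a real trigonometric sum $p$ with $|p-g|\le\zeta$ on $[-M,M]^k$. It has at most $(2N)^k$ terms, coefficients of magnitude at most $1+M\sqrt k$, and frequencies of norm at most $2N\sqrt k$. If $k=1$, then also $\E_{t\sim N(0,1)}|p(t)-g(t)|\le\zeta+4/M$, and $p$ can be computed by numerical integration.
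\end{lemma}

\begin{proof}
Extend $g$ from $[-M,M]^k$ by repeated reflection in each coordinate. The extension is $1$-Lipschitz, has period $4M$, and is bounded by $1+M\sqrt k$. Let $p$ be its convolution, in each coordinate, with the Fej\'er density
\[
\frac1{4MN}\left(\frac{\sin(N\pi t/4M)}{\sin(\pi t/4M)}\right)^2\le\frac{M}{Nt^2},\qquad|t|\le2M .
\]
This density has second moment at most $4M^2/N$. So $p$ is within $\sqrt{4kM^2/N}\le\zeta$ of the extension. The frequencies of $p$ are $\pi m/(2M)$ for $m\in\Z^k$ with $\|m\|_\infty<N$. Both $p$ and its coefficients are bounded by $1+M\sqrt k$. For $k=1$ and $|t|>M$ we have $|p(t)-g(t)|\le4|t|\le4t^2/M$, which gives the last estimate.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Claim \ref{cl:short}]
Let $A$ be the $(N+1)\times N$ integer matrix formed by $I_N$ followed by the row $t^\top$. Its squared operator norm is $1+\|t\|^2\le\tau^2$. Consider four sources of samples in $\T^{N+1}$. In each, $t$ and $S$ are drawn once, and everything else is fresh for each sample.
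\begin{itemize}
\item $\mathsf H_0$: uniform samples.
\item $\mathsf H_1$: $S^\top a/q+g$, where $S\in\Z_q^{n\times(N+1)}$ and $a\in\Z_q^n$ are uniform and $g\sim N(0,\alpha^2\tau^2I)$.
\item $\mathsf H_2$: the same, with $S=(S',\,S't)$ for a uniform $S'\in\Z_q^{n\times N}$.
\item $\mathsf H_3$: $Ar+g'$, where $r$ is uniform on $\T^N$ and $g'\sim N(0,\alpha^2(\tau^2I-AA^\top))$.
\end{itemize}
We pass from $\mathsf H_0$ to $\mathsf H_1$ one coordinate at a time. Each step is an LWE challenge. The simulator takes $a$ from the challenge, adds noise to raise the variance to $\alpha^2\tau^2$, and generates the other coordinates itself.

Since $q>B_0$ is prime, $t\mapsto S't$ is a universal hash family. By the leftover hash lemma, the distributions of $S$ in $\mathsf H_1$ and $\mathsf H_2$ are within total variation distance $\sqrt{q^n/B_0^N}\le2^{-n/2}$. This bounds the distance between the two sources for any number of samples.

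If we replace $r$ in $\mathsf H_3$ by $S'^\top a/q+e$ with $e\sim N(0,\alpha^2I_N)$, we get exactly $\mathsf H_2$, because $Ae+g'\sim N(0,\alpha^2\tau^2I)$. So $N$ more LWE steps, in which the simulator draws $t$ itself, lead from $\mathsf H_2$ to $\mathsf H_3$.

In $\mathsf H_3$, the vector $v$ of the first $N$ coordinates is uniform and independent of $g'$. The last coordinate is $t\cdot v+e_0$, where $e_0=(-t,1)\cdot g'$. Since $A^\top(-t,1)=0$, the variance of $e_0$ is $\alpha^2\tau^2(1+\|t\|^2)$. Thus $\mathsf H_3$ is the source in the claim, and one of the $2N+1$ LWE steps has advantage $\Omega(1/N)$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:pack}]
Let $I=[-\frac1{2Q},\frac1{2Q})$. Consider the target experiment, in which $\theta,e_1,\dots,e_m$ are independent, $\theta_l=Q^{l-1}\theta$ and $v_l=\theta_l+e_l$. Generate it in the order $l=m,m-1,\dots,1$.

First, $\theta_m$ is uniform, so $v_m$ is uniform and independent of $e_m$. Next, given everything with index above $l$, the point $\theta_l$ is uniform among the $Q$ equally spaced solutions of $Q\theta_l=\theta_{l+1}$. Hence $v_l$ is conditionally uniform on $\T$, and $\theta_l$ is the unique solution with $v_l-\theta_l\in I$.

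It follows that $v$ is uniform and independent of $e_m$, and that $\theta=\theta_1$ is an efficiently computable function of $(v,e_m)$. The sampler draws $e_m$ uniformly from $I$ and applies this function.
\end{proof}

\end{document}
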